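\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cH}{c_{\mathrm H}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}

\title{Asymptotic Accuracy of Quantum Classification\\
with and without Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In supervised learning from quantum data, a learner receives $n$ training systems
and must label $m$ test systems.
It can measure the training data first and keep a classical rule,
or it can store them in a quantum memory and measure them together with the test data.
The optimal accuracy of the second method has been known for a single test label
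under some unitarily invariant priors, and in the best-known case the memory gives no gain.
We determine the local asymptotic minimax excess risk for every smooth finite-dimensional
binary problem with a training state of constant rank and an invertible Helstrom operator.
When $m/n\to\alpha$, it is $c(\alpha)/n$, where $c(\alpha)$ is the value of an explicit semidefinite program.
This yields a necessary and sufficient condition for the memory to help on a single test instance,
and it shows that the whole gain survives when the training data are reused for any $m=o(n)$ instances.
We also prove that a learner that does not signal between test instances
has no gain at this order once $m/\ln n\to\infty$.
\end{abstract}

\section{Introduction}
\sloppy
In quantum machine learning, the data themselves are often quantum systems.
A basic task is binary classification.
For example, a source emits a system in the state $\rho_0$ or $\rho_1$
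with probabilities $\pi_0$ and $\pi_1$, and we must guess the label.
When the source is known, the best rule measures the sign of the Helstrom operator
\begin{align*}
\Delta=\pi_1\rho_1-\pi_0\rho_0
\end{align*}
\citep{Helstrom}.
When it is unknown, the rule has to be learned from $n$ labeled systems.
The accuracy of a learner is its excess risk, the amount by which its error probability
exceeds that of the Helstrom rule.

There are two ways to use the training data.
An inductive learner measures them and chooses a classifier from the outcome.
A transductive learner keeps them in a quantum memory and measures them jointly with the test data.
For classical data and one test instance the two are equivalent,
because the learner can write down the whole training set.
Quantum data cannot be copied, and so we must ask how much the memory is worth.
This question goes back to \citet{Sasaki}.

The inductive learner is well understood.
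\citet{Guta} derived its local minimax excess risk for qubits, which has the order $1/n$,
by a reduction to state estimation.
The transductive learner has been studied under the name of the programmable discriminator.
Its Bayes risk has been calculated by representation theory for invariant priors
on pure states \citep{Hayashi} and on mixed qubits \citep{Sentis10,Fanizza}.
\citet{Sentis12} found that, for two equiprobable random pure qubits,
an inductive learner is exactly optimal, and that this persists asymptotically under noise.
These calculations depend on symmetry, and they do not say when the coincidence occurs in other models.
Recent separations concern other comparisons, such as entangled versus single-copy training \citep{Das}
and tasks with a quantum output \citep{Decode}.

Less is known when there are $m$ test instances with independent labels.
A joint measurement disturbs the training data,
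much as repeated use degrades a quantum reference frame \citep{Bartlett}.
The direct remedy is to divide the training data among the instances \citep{Banchi},
which multiplies an error of the order $1/n$ by $m$.
\citet{Monras} proved that learners that do not signal between test instances
become inductive as $m\to\infty$, and they pointed out that their rate may not be tight.
Their bound cannot resolve the order $1/n$ unless $m$ is far larger than $n$,
and it does not cover general transductive learners.

Here we derive the optimal coefficient of $1/n$ for transductive learners,
in any fixed dimension and for every finite limit of $m/n$, with no symmetry assumption.
We also derive it for non-signalling learners when $m/\ln n\to\infty$.
The results show that the absence of a gain is exceptional,
and that the ratio of the inductive to the transductive coefficient can grow linearly with the dimension.

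Section \ref{sec:form} defines the model and the learners,
and Section \ref{sec:known} recalls what is known about them.
Section \ref{sec:main} states and proves the main results.
Closed forms and examples follow in Section \ref{sec:dis}.

\section{Three Types of Learners}
\label{sec:form}
We first describe the data, and then the learners and the criterion used to compare them.

\subsection{Formulation of a Quantum Classification Model}
A test instance is a $k$-dimensional quantum system with a hidden label in $\{0,1\}$.
It is described by the positive semidefinite operators $\tau_0=\pi_0\rho_0$ and $\tau_1=\pi_1\rho_1$.
We write
\begin{align*}
\sigma=\tau_1+\tau_0,\qquad \Delta=\tau_1-\tau_0.
\end{align*}
Let $P$ be the projection onto the positive part of $\Delta$, and let $Q=I-P$.
One training example is a finite-dimensional system in a state $\rho$.
The usual choices are the labeled example $\rho=\tau_1\oplus\tau_0$
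and the pair of templates $\rho=\rho_1\otimes\rho_0$.
All of these objects depend on an unknown parameter $\theta$ in an open set $\Theta\subset\mathbb R^d$,
and $\partial_u$ denotes the derivative in the direction $u\in\mathbb R^d$.
We assume the following.
\begin{itemize}
\item[(A1)] The operators $\rho,\tau_0,\tau_1$ are smooth in $\theta$, and $\rho$ has constant rank.
\item[(A2)] The operator $\Delta$ is invertible and has eigenvalues of both signs.
\item[(A3)] If $\partial_u\rho=0$, then $\partial_uP=0$.
\end{itemize}
Invertibility is a margin condition.
It makes $P$ smooth, and it implies $\sigma>0$, since the kernel of $\sigma$ lies in that of $\Delta$.
If $\Delta$ is definite, a constant guess is locally optimal and there is nothing to learn.
Condition (A3) says that the training data determine the rule to first order.

\subsection{The Learners and their Excess Risks}
The learner receives the state $\omega=\rho^{\otimes n}\otimes\sigma^{\otimes m}$.
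We call its tensor factors sites.
For an operator $O$ on one site, $O_j$ denotes its copy at the site $j$,
and $\omega[O]_j$ denotes $\omega$ with the factor at $j$ replaced by $O$.
Similarly, $\omega[O,O']_{jl}$ has $O$ at $j$ and $O'$ at $l$.
The letters $j$ and $l$ always refer to test sites.

\begin{definition}
A transductive learner is any measurement on the $n+m$ sites with outcomes in $\{0,1\}^m$.
Let $M_j$ be its effect for the event that the $j$th output is $1$.
The learner is non-signalling if each $M_j$ acts as the identity on the test sites other than $j$.
It is inductive if it measures the training sites and then applies to every test site
the same binary measurement, chosen from the outcome.
\end{definition}
An inductive learner is non-signalling, and its risk does not depend on $m$.
For $m=1$, every learner is non-signalling.

The error probability on the $j$th instance is $\Tr\tau_1-\Tr(\omega[\Delta]_jM_j)$.
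The excess risk is therefore
\begin{align*}
D(\theta)=\frac1m\sum_{j=1}^m e_j,\qquad
e_j=\Tr\big(\omega[\Delta]_j(P_j-M_j)\big).
\end{align*}
We use the local minimax criterion.
Fix $\theta^*\in\Theta$ and a sequence $m=m(n)\ge1$.
A class of learners \emph{has the coefficient $c$} at $\theta^*$
if the lower and upper limits, as $n\to\infty$, of
\begin{align*}
\inf_{\text{learners}}\ \sup_{|\theta-\theta^*|\le R/\sqrt n} nD(\theta)
\end{align*}
both tend to $c$ as $R\to\infty$.
Section \ref{sec:adapt} shows that the learner need not be told $\theta^*$.

\section{Previous Results on the Excess Risk}
\label{sec:known}
Call an operator $T$ off-diagonal if $T=PTQ+QTP$.
Every derivative of $P$ is off-diagonal, because $P^2=P$.
Let $T_1,\dots,T_s$ be a Hilbert--Schmidt orthonormal basis of the Hermitian off-diagonal operators, and put
\begin{align*}
W_{ab}=\Tr(|\Delta|T_aT_b),\qquad b_a(u)=\Tr(T_a\partial_uP),\qquad H_a=i[P,T_a].
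\end{align*}
The $H_a$ form another orthonormal basis of the same space.
The matrix $W$ is Hermitian and positive definite.
We write $W\cdot Z=\sum_{a,b}W_{ab}Z_{ab}$, which is positive for every nonzero $Z\ge0$.
For a tuple of operators $x=(x_1,\dots,x_s)$, define the Gram matrix
\begin{align*}
G_\rho(x)_{ab}=\Tr(\rho\,x_a^\dagger x_b).
\end{align*}
It is convex in $x$ for the semidefinite order.

An inductive learner has to estimate $P$.
The relevant constant is the bound of \citet{Holevo},
\begin{align*}
\cH=\min\big\{W\cdot Z:\ Z\text{ real},\ Z\ge G_\rho(x),\
\Tr(x_a\partial_u\rho)=b_a(u)\text{ for all }a,u\big\},
\end{align*}
where the $x_a$ are Hermitian.
\citet{Guta} obtained the inductive coefficient for qubits,
and the attainability of the Holevo bound in higher dimensions is part of
quantum estimation theory \citep{Kahn,Yamagata}.
Our proofs will recover the inductive coefficient, which we do not claim as new.

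For several test instances, the following general result is available.
We quote it only for comparison.
\begin{theorem}[\citealp{Monras}]
\label{th:monras}
For every non-signalling learner, there is an inductive learner whose risk differs from it
by at most $\kappa m^{-1/6}+O(m^{-1/3})$,
where $\kappa$ depends on the dimensions of the training register, of a test system and of the output.
\end{theorem}
Even for a bounded $\kappa$, this is $o(1/n)$ only when $m/n^6\to\infty$.
Table \ref{tab:known} summarizes the situation.
\begin{table}[t]
\centering
\caption{Previously known coefficients of $1/n$ in the excess risk}
\label{tab:known}
\begin{tabular}{|c|c|c|c|}
\hline
& $m=1$ & $1<m=o(n)$ & $m/n\to\alpha>0$\\
\hline
Inductive & $\cH$ & $\cH$ & $\cH$\\
\hline
Non-signalling & invariant priors only & unknown & unknown\\
\hline
Transductive & invariant priors only & unknown & unknown\\
\hline
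\end{tabular}
\end{table}

\section{Main Results}
\label{sec:main}
We now determine the coefficients of the transductive and non-signalling learners.

\subsection{Asymptotic Risks of the Learners with Memory}
By Naimark's theorem, we can add an ancilla in a fixed pure state, include it in $\omega$,
and take $M_1,\dots,M_m$ to be commuting projections.
Put $E_j=M_j-P_j$.
Then $P_jE_j^2P_j=-P_jE_jP_j$ and $Q_jE_j^2Q_j=Q_jE_jQ_j$.
Since $|\Delta|=P\Delta P-Q\Delta Q$, we have the exact identity
\begin{align}
e_j=\Tr\big(\omega[|\Delta|]_jE_j^2\big).\label{eq:quad}
\end{align}
Thus every learner estimates $P$ under a quadratic loss.
Its estimates are operators, and they are restricted only by $[M_j,M_l]=0$.

For $\alpha\ge0$, let $c(\alpha)$ be the minimum of $W\cdot Z$
over Hermitian operators $x_a$ on a training site, Hermitian operators $y_a$ on a test site,
and Hermitian $s\times s$ matrices $Z$, subject to
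\begin{align}
\Tr(x_a\partial_u\rho)+\alpha\Tr(y_a\partial_u\sigma)&=b_a(u),\label{eq:C1}\\
Z&\ge G_\rho(x)+\alpha G_\sigma(y),\label{eq:C2}\\
2\im Z_{ab}&=\Tr(y_aH_b)-\Tr(y_bH_a)\label{eq:C3}
\end{align}
for all $a,b,u$. Everything is evaluated at $\theta^*$.
By a Schur complement, this is a semidefinite program.
Here $x_a$ and $y_a$ are the contributions of one training site and one test site
to the estimate of the $a$th coordinate of $P$, and $Z$ is the covariance of that estimate.
Equation \ref{eq:C3} is the asymptotic form of $[M_j,M_l]=0$.

Setting $y=0$ gives the program for $\cH$, which is feasible by (A3).
When $\alpha=0$, Eq.~\ref{eq:C3} can always be solved by $y_a=\sum_b(\im Z_{ab})H_b$, and so
\begin{align}
c(0)=\min\big\{W\cdot G_\rho(x):\ \Tr(x_a\partial_u\rho)=b_a(u)\text{ for all }a,u\big\}.\label{eq:c0}
\end{align}
The diagonal block of $\partial_u\rho$ on $\ker\rho$ vanishes, because $\rho\ge0$ on an open set.
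Hence the same block of $x_a$ plays no role, and we always delete it.
Then $\|x_a\|^2\le C\Tr(\rho x_a^2)$, locally uniformly in $\theta$ by (A1).
A bound on the objective therefore bounds $Z$ and $x$, and also $y$ if $\alpha>0$.
It follows that the minima are attained and are lower semicontinuous in $\theta^*$.

The next two lemmas connect this program with the learners.
\begin{lemma}
\label{lem:lower}
Let $n\to\infty$ along a subsequence, with $R_n\to\infty$ and $R_n/\sqrt n\to0$.
Suppose that some learners satisfy $nD(\theta)\le c'$ whenever $|\theta-\theta^*|\le R_n/\sqrt n$.
If $m/n\to\alpha<\infty$, then $c(\alpha)\le c'$.
If the learners are non-signalling and $m/\ln n\to\infty$, then $\cH\le c'$.
\end{lemma}
\begin{lemma}
\label{lem:upper}
Let $m/n\to\alpha<\infty$, let $(x,y,Z)$ satisfy Eqs.~\ref{eq:C1}--\ref{eq:C3}, and let $\epsilon>0$.
Put $\eta_n=n^{-1/2}+|m/n-\alpha|$.
There are transductive learners and constants $C,q$ such that
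\begin{align}
\big|nD(\theta)-W\cdot(Z+\epsilon^2I)\big|\le C\eta_n(1+|u|)^q\label{eq:upper}
\end{align}
for all $\theta=\theta^*+u/\sqrt n$ in a fixed neighborhood of $\theta^*$.
If $y=0$, there are inductive learners with this property and $\eta_n=n^{-1/2}$.
\end{lemma}
They lead to the main theorems.
\begin{theorem}
\label{th:trans}
If $m/n\to\alpha\in[0,\infty)$, the transductive learners have the coefficient $c(\alpha)$.
In particular, they have the coefficient $c(0)$ for $m=1$ and for every $m=o(n)$.
\end{theorem}
\begin{theorem}
\label{th:ns}
If $m/\ln n\to\infty$, the non-signalling learners have the coefficient $\cH$,
which is also that of the inductive learners.
\end{theorem}

To compare the coefficients, let $c_\infty$ be defined in the same way as $\cH$,
but with the linear constraints imposed only for those $u$ with $\partial_u\sigma=0$.
It is the Holevo bound for a learner that knows the unlabeled state $\sigma$ to first order.
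\begin{corollary}
\label{cor:comp}
The following relations hold.
\begin{itemize}
\item[(i)] $c(\alpha)\le\cH$ for every $\alpha$.
\item[(ii)] Let $x$ be any minimizer in Eq.~\ref{eq:c0}.
Then $c(0)=\cH$ if and only if $\Tr(\rho[x_a,x_b])=0$ for all $a,b$.
\item[(iii)] $c(\alpha)=c_\infty+O(1/\alpha)$ as $\alpha\to\infty$.
\end{itemize}
\end{corollary}

\subsection{Proof of Lemma \ref{lem:lower}}
We extract a nearly feasible point from the learner.
Steps 1 and 2 adapt the H\'ajek projection \citep{vdV}
and the integration by parts in the van Trees inequality \citep{Gill}.
Steps 3 and 4 extract the additional constraint caused by several test instances.

Choose the $T_a$ smoothly in $\theta$, and put $\alpha_n=m/n$.
All quantities are evaluated at a point $\theta$ of the ball,
and all estimates are uniform in that point.
Since $|\Delta|$ is bounded below, Eq.~\ref{eq:quad} and the Cauchy--Schwarz inequality give
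\begin{align}
|\Tr(\omega[O]_jE_j)|\le C\|O\|\sqrt{e_j},\qquad
|\Tr(\omega[O]_jE_j^2)|\le C\|O\|e_j.\label{eq:CS}
\end{align}

\paragraph{Step 1: one-site components.}
For an operator $V$ on the whole system and a site $\nu$, define the one-site operator $V^{(\nu)}$ by
\begin{align*}
\Tr(OV^{(\nu)})=\Tr(\omega[O]_\nu V)-\Tr O\,\Tr(\omega V)\quad\text{for all }O.
\end{align*}
For the semi-inner product $\Tr(\omega U^\dagger V)$,
this is the orthogonal projection of $V$ onto the mean-zero operators at $\nu$.
These subspaces are orthogonal for different sites.
For a tuple $V=(V_a)$, define operators on a single site by
\begin{align*}
x_a(V)=\sum_{\nu\ \mathrm{training}}V_a^{(\nu)},\qquad
y_a(V)=\frac nm\sum_{l=1}^mV_a^{(l)}.
\end{align*}
Bessel's inequality and convexity yield
\begin{align}
nG_\omega(V)\ge G_\rho(x(V))+\alpha_nG_\sigma(y(V)).\label{eq:bessel}
\end{align}

Let $A^j_a$ be the partial trace of $E_j(T_a)_j$ over the site $j$, tensored with the identity at $j$.
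It is Hermitian, and
$P_jE_jQ_j+Q_jE_jP_j=\sum_aA^j_a(T_a)_j$.
The cross terms between this part of $E_j$ and the rest vanish in Eq.~\ref{eq:quad},
because $|\Delta|$ commutes with $P$.
Hence $e_j\ge W\cdot G_\omega(A^j)$.
Put $A_a=m^{-1}\sum_jA_a^j$, $x=x(A)$ and $y=y(A)$, and delete the kernel blocks of $x$.
By convexity and Eq.~\ref{eq:bessel},
\begin{align}
c'\ge nD\ge W\cdot\big(G_\rho(x)+\alpha_nG_\sigma(y)\big).\label{eq:first}
\end{align}
In particular, $\|x_a\|$ and $\alpha_n\|y_a\|^2$ are bounded.
For a non-signalling learner, $y=0$.
Indeed, $A_a^j$ is the identity at $j$, and for $l\ne j$ we have
$\Tr(\omega[T_a,O]_{jl}E_j)=\Tr O\,\Tr(\omega[T_a]_jE_j)$.

\paragraph{Step 2: the linear constraint.}
Let $g_a(\theta)=\Tr(\omega A_a)=m^{-1}\sum_j\Tr(\omega[T_a]_jE_j)$.
By Eq.~\ref{eq:CS}, $g_a=O(n^{-1/2})$.
Since $M_j$ does not depend on $\theta$,
\begin{align*}
\partial_ug_a=\Tr(x_a\partial_u\rho)+\alpha_n\Tr(y_a\partial_u\sigma)-b_a(u)
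+\frac1m\sum_j\Tr(\omega[\partial_uT_a]_jE_j).
\end{align*}
The last term is also $O(n^{-1/2})$.
Take a smooth probability density supported in the unit ball, rescale it to our ball,
and denote the average over it by a bar.
The gradient of the rescaled density has $L^1$ norm $O(\sqrt n/R_n)$.
Integration by parts shows that the average of $\partial_ug_a$ is $O(1/R_n)$.
The ball shrinks to $\theta^*$, and $x$ and $\alpha_ny$ are bounded. Thus, at $\theta^*$,
\begin{align}
\Tr(\bar x_a\partial_u\rho)+\alpha_n\Tr(\bar y_a\partial_u\sigma)=b_a(u)+o(1).\label{eq:unb}
\end{align}

If $\alpha_n\to0$, then $\alpha_n\bar y\to0$.
A limit point of $\bar x$ is feasible in Eq.~\ref{eq:c0},
and its value is at most $c'$ by Eq.~\ref{eq:first} and convexity.
This proves the first claim for $\alpha=0$.
In the remaining cases, $m/\ln n\to\infty$.

\paragraph{Step 3: the covariance.}
Define
\begin{align*}
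V_a=\frac1m\sum_jE_j(T_a\sigma^{-1})_j,\qquad Z=nG_\omega(V).
\end{align*}
We have $\|V_a\|\le C$, and Eq.~\ref{eq:CS} gives the Hilbert--Schmidt bound
$\|V_a\sqrt\omega\|_2\le Cn^{-1/2}$. In particular, $Z$ is bounded.

We claim that, for bounded $O$,
\begin{align}
\frac1m\sum_j\Tr(\omega[O]_jV_a^\dagger V_b)=\Tr O\,\Tr(\omega V_a^\dagger V_b)+o(1/n).\label{eq:replace}
\end{align}
By linearity, we may take $O$ Hermitian.
The difference of the two main terms is $\Tr\{B(V_a\sqrt\omega)^\dagger V_b\sqrt\omega\}$, where
\begin{align*}
B=\frac1m\sum_j\big(\sigma^{-1/2}O\sigma^{-1/2}-\Tr O\big)_j.
\end{align*}
In the state $\omega$, this observable is an average of independent bounded variables with mean zero.
Let $\Pi$ be its spectral projection for $|B|>\delta$.
Hoeffding's inequality gives $\Tr(\omega\Pi)\le2e^{-m\delta^2/C}$.
The part $B(I-\Pi)$ contributes at most $C\delta/n$.
The part $B\Pi$ contributes at most
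$C\|V_a\sqrt\omega\,\Pi\|_2\|V_b\sqrt\omega\,\Pi\|_2\le C\Tr(\omega\Pi)$.
The choice $\delta=(\ln n/m)^{1/4}$ proves Eq.~\ref{eq:replace}.

Now put $F_j=\sum_aV_a(T_a)_j$.
We have $|\Delta|T_a=\sum_bW_{ab}T_b$ and $V_b\omega=m^{-1}\sum_jE_j\omega[T_b]_j$, so that
\begin{align*}
\frac nm\sum_j\Tr(\omega[|\Delta|]_jF_j^\dagger E_j)=W\cdot Z.
\end{align*}
Equation \ref{eq:replace} with $O=T_b|\Delta|T_a$, whose trace is $W_{ab}$, gives
\begin{align*}
\frac nm\sum_j\Tr(\omega[|\Delta|]_jF_j^\dagger F_j)=W\cdot Z+o(1).
\end{align*}
Expanding $\Tr\{\omega[|\Delta|]_j(E_j-F_j)^\dagger(E_j-F_j)\}\ge0$, we conclude that
\begin{align}
c'\ge nD\ge W\cdot Z-o(1).\label{eq:cost}
\end{align}

\paragraph{Step 4: the commutation constraint.}
By Eq.~\ref{eq:CS}, the terms with $j=l$ contribute $O(1/m)$ to $Z$. Therefore
\begin{align*}
Z_{ab}=\frac n{m^2}\sum_{j\ne l}\Tr(\omega[T_a,T_b]_{jl}E_jE_l)+O(1/m).
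\end{align*}
For $j\ne l$, the relation $[M_j,M_l]=0$ reads $[E_j,E_l]=[P_l,E_j]-[P_j,E_l]$.
Using $[T_a,P]=iH_a$, we obtain
\begin{align*}
2\im\Tr(\omega[T_a,T_b]_{jl}E_jE_l)
=\Tr(\omega[T_a,H_b]_{jl}E_j)-\Tr(\omega[H_a,T_b]_{jl}E_l).
\end{align*}
Since $H_b$ is traceless, the definition of $y$ gives
$\Tr(y_aH_b)=nm^{-2}\sum_{j\ne l}\Tr(\omega[T_a,H_b]_{jl}E_j)$. Hence
\begin{align}
2\im Z_{ab}=\Tr(y_aH_b)-\Tr(y_bH_a)+O(1/m).\label{eq:comm}
\end{align}

\paragraph{Step 5: the limit.}
The $j$th summands of $V_a$ and $A_a$ have the same component at every site other than $j$.
Thus $x(V)=x(A)$.
At the site $j$, Eq.~\ref{eq:CS} gives $\|V_a^{(j)}-A_a^{(j)}\|\le C\sqrt{e_j}/m$.
If $\alpha_n\to\alpha>0$, it follows that $y(V)=y+O(n^{-1/2})$,
and $(\bar x,\bar y,\bar Z)$ is bounded.
Average Eqs.~\ref{eq:bessel}, \ref{eq:cost} and \ref{eq:comm}, and use convexity and Eq.~\ref{eq:unb}.
Every limit point satisfies Eqs.~\ref{eq:C1}--\ref{eq:C3} and has a value of at most $c'$.

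For non-signalling learners, $y=0$, and Eq.~\ref{eq:bessel} gives $Z\ge G_\rho(x)$
whatever the size of $\alpha_n$.
By Eqs.~\ref{eq:unb}, \ref{eq:cost} and \ref{eq:comm},
a limit point of $(\bar x,\bar Z)$ is feasible for $\cH$ and has a value of at most $c'$.
This completes the proof.

\subsection{Proof of Lemma \ref{lem:upper}}
The learner applies at most $2s$ collective unitaries and then measures $P$ at every test site.
The unitaries are the one-axis twists of \citet{Kitagawa}.
In this proof, quantities without a subscript $\theta$ are evaluated at $\theta^*$.

\paragraph{Step 1: collective observables.}
Subtracting the means of $x_a$ and $y_a$ preserves feasibility, so we assume that the means vanish.
The matrix $Z-G_\rho(x)-\alpha G_\sigma(y)\ge0$ is the Gram matrix of some vectors $\chi_a\in\mathbb C^s$.
Take an ancilla with the space $(\mathbb C|0\rangle\oplus\mathbb C^s)\otimes(\mathbb C^2)^{\otimes s}$,
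with every factor in the state $|0\rangle$, and write $\langle\cdot\rangle$ for its expectation.
Let $X_a$ and $Y_a$ be the Pauli matrices on its $a$th qubit, and put
\begin{align*}
z_a=|\chi_a\rangle\langle0|+|0\rangle\langle\chi_a|+\epsilon X_a.
\end{align*}
Then
\begin{align}
\Tr(\rho x_ax_b)+\alpha\Tr(\sigma y_ay_b)+\langle z_az_b\rangle=Z_{ab}+\epsilon^2\delta_{ab}.\label{eq:cov}
\end{align}
The learner adds $n$ such ancillas as further sites.

Let $\cV$ be the real space of triples $v=(v^1,v^2,v^3)$ of Hermitian operators
on a training site, a test site and an ancilla.
Let $S(v)$ be $n^{-1/2}$ times the sum, over all sites,
of the corresponding entry of $v$ minus its mean at $\theta^*$.
Define the alternating form
\begin{align*}
\Omega(v,w)=i\Tr(\rho[v^1,w^1])+i\alpha\Tr(\sigma[v^2,w^2])+i\langle[v^3,w^3]\rangle.
\end{align*}
Adjoin $s$ new independent vectors $f_a$ to $\cV$, and extend the form by
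\begin{align*}
\Omega(v,f_a)=\Tr(v^2H_a),\qquad\Omega(f_a,f_b)=0.
\end{align*}
Since $i[v^2,P]$ is off-diagonal, we have
\begin{align}
i[v^2,P]=\sum_a\Omega(v,f_a)T_a.\label{eq:rot}
\end{align}
Put $w_a=(x_a,y_a,z_a)$ and $p_a=(0,0,Y_a)$.
Equation \ref{eq:cov} gives $\Omega(w_a,w_b)=-2\im Z_{ab}$.
Together with Eq.~\ref{eq:C3}, this shows that
\begin{align}
\Omega(f_a+w_a,f_b+w_b)=0,\qquad\Omega(p_b,f_a+w_a)=2\epsilon\delta_{ab}.\label{eq:iso}
\end{align}

\paragraph{Step 2: transvections.}
A transvection along $v\in\cV$ is a map $t(w)=w+\lambda\Omega(v,w)v$ with $\lambda$ real.
Call a tuple $(g_a)$ admissible if $\Omega(g_a,g_b)=0$ for all $a,b$
and the functionals $\Omega(\cdot,g_a)$ are linearly independent on $\cV$.
We claim that, if $(g_a)$ and $(g'_a)$ are admissible and $g'_a-g_a\in\cV$,
a product of at most $2s$ transvections sends every $g_a$ to $g_a'$.
The argument is the classical proof of Witt's theorem for alternating forms \citep{Artin},
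with the directions restricted to $\cV$.

Transvections preserve $\Omega$, map $\cV$ onto itself, and move each vector by an element of $\cV$.
They therefore preserve the hypotheses, and by induction we may assume that $g_b=g'_b$ for $b<a$.
Let $\cV_a=\{v\in\cV:\Omega(v,g_b)=0\text{ for }b<a\}$.
It contains $g'_a-g_a$, and the transvections along it fix these $g_b$.
If $h'-h\in\cV_a$ and $\Omega(h',h)\ne0$,
the choice $v=h'-h$, $\lambda=1/\Omega(h',h)$ sends $h$ to $h'$.
So one step suffices when $\Omega(g'_a,g_a)\ne0$.
Otherwise, by independence, neither $\Omega(\cdot,g_a)$ nor $\Omega(\cdot,g_a')$ vanishes on $\cV_a$.
Choose $p\in\cV_a$ at which both are nonzero,
and use the two steps $g_a\mapsto g_a+p\mapsto g'_a$. This proves the claim.

The tuple $(f_a)$ is admissible because the $H_a$ are independent,
and $(f_a+w_a)$ is admissible by Eq.~\ref{eq:iso}.
Thus there are transvections, independent of $n$, with
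\begin{align}
t_L\cdots t_1f_a=f_a+w_a,\qquad L\le2s.\label{eq:witt}
\end{align}

\paragraph{Step 3: control of remainders.}
We use number-operator estimates of the kind common in mean-field dynamics \citep{Rodnianski}.
Purify each site $\nu$ by the vectorization $\phi_{\nu,\theta}$ of the square root of its state.
This vector is smooth in $\theta$, as the ranks are constant.
Let $\Phi_\theta$ be the product of these vectors, let $\Pi_\nu$ project onto $\phi_{\nu,\theta^*}$, and put
$\cN=I+\sum_\nu(I-\Pi_\nu)$.
Call a family of operators $K$ \emph{tame} if there is an integer $q$ such that
$\|\cN^rK\cN^{-r-q}\|$ is bounded for each integer $r\ge0$,
uniformly in $n$ and in the other indices of the family.
Finite sums and products of tame families are tame, and so are their integrals over $[0,1]$.

A bounded one-site operator changes $\cN$ by at most one, so it is tame.
A one-site operator $O$ with mean zero is $J_\nu+J_\nu^\dagger+(I-\Pi_\nu)O(I-\Pi_\nu)$,
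where $J_\nu=\Pi_\nu O(I-\Pi_\nu)$. There are $O(n)$ sites, and hence
\begin{align*}
\Big\|\sum_\nu J_\nu\psi\Big\|^2\le Cn\sum_\nu\|J_\nu\psi\|^2\le Cn\langle\psi,\cN\psi\rangle.
\end{align*}
The sum of the third terms commutes with $\cN$,
and on the eigenspace $\cN=N$ its norm is $O(N)=O(\sqrt{nN})$.
Therefore $S(v)$ is block tridiagonal with respect to $\cN$, with blocks of norm $O(\sqrt N)$, and it is tame.
Also, $S(v)^2$ has five block diagonals, with blocks of norm $O(N)$, so that
$\pm i[S(v)^2,\cN^{2r}]\le C_r\cN^{2r}$.
By Gr\"onwall's inequality, the unitaries
\begin{align*}
U(\zeta)=\exp\{-i\zeta\lambda S(v)^2/2\},\qquad|\zeta|\le1,
\end{align*}
are tame.
In the state $\Phi_\theta$, the observable $\cN-I$ is a sum of independent Bernoulli variables
with total mean $O(|u|^2)$.
Since $|\Delta_\theta|\le C\sigma_\theta$, every tame $K$ satisfies
\begin{align}
\Tr(\omega_\theta[|\Delta_\theta|]_jK^\dagger K)\le C\|K\Phi_\theta\|^2\le C(1+|u|)^{4q}.\label{eq:tame}
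\end{align}

\paragraph{Step 4: the learner.}
Write $K\approx K'$ if $(K-K')/\eta_n$ is tame.
For any operator $K$,
\begin{align}
U(\zeta)^\dagger KU(\zeta)=K+\frac\lambda2\int_0^\zeta
\big\{S(v),\,U(\zeta')^\dagger i[S(v),K]U(\zeta')\big\}d\zeta',\label{eq:duhamel}
\end{align}
where the braces denote the anticommutator.
The commutator $i[S(v),S(w)]$ is the sum of $n^{-1/2}S(i[v,w])$
and the scalar $\Omega(v,w)+O(|m/n-\alpha|)$.
Hence $U(1)^\dagger S(w)U(1)\approx S(tw)$, where $t$ is the transvection given by $v$ and $\lambda$.
Next, $i[S(v),O_j]=n^{-1/2}(i[v^2,O])_j$,
so that $\sqrt n\{U(\zeta)^\dagger O_jU(\zeta)-O_j\}$ is tame.
Inserting this fact into Eq.~\ref{eq:duhamel} for $K=P_j$, and using Eq.~\ref{eq:rot}, we find
\begin{align*}
\sqrt n\,U(1)^\dagger P_jU(1)\approx\sqrt nP_j+\sum_aS(tf_a-f_a)(T_a)_j.
\end{align*}
For a tuple with $g_a\in f_a+\cV$, put $K_j(g)=\sqrt nP_j+\sum_aS(g_a-f_a)(T_a)_j$.
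The last three facts combine into
\begin{align*}
U(1)^\dagger K_j(g)U(1)\approx K_j(tg).
\end{align*}

Let $U_1,\dots,U_L$ correspond to the transvections in Eq.~\ref{eq:witt},
and let $U=U_1\cdots U_L$.
The learner measures the commuting projections $M_j=U^\dagger P_jU$.
They satisfy $\sqrt nM_j\approx\sqrt nP_j+\sum_aS(w_a)(T_a)_j$.
On the other hand,
\begin{align*}
\sqrt n(P_\theta-P)=\sum_ab_a(u)T_a+O(|u|^2/\sqrt n).
\end{align*}
Let $S'_a$ be $S(w_a)-b_a(u)$ with the term at the site $j$ removed.
By Eqs.~\ref{eq:C1} and \ref{eq:cov} and Taylor expansion, in the product state $\omega_\theta$
the $S'_a$ have means $O(\eta_n(1+|u|)^2)$ and the covariance matrix
$Z+\epsilon^2I+O(\eta_n(1+|u|)^2)$.
Equations \ref{eq:quad} and \ref{eq:tame} now give, for some $q$,
\begin{align*}
ne_j=\sum_{a,b}\Tr(|\Delta_\theta|T_aT_b)\Tr(\omega_\theta S'_aS'_b)+O(\eta_n(1+|u|)^q),
\end{align*}
which implies Eq.~\ref{eq:upper}.

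Finally, let $y=0$, so that $Z$ is real.
We omit the test sites and the $f_a$.
The tuples $(p_a)$ and $(w_a)$ are both admissible, since $\Omega(p_b,w_a)=2\epsilon\delta_{ab}$.
The same steps give a unitary $U$ with $U^\dagger S(p_a)U\approx S(w_a)$.
The operators $U^\dagger S(p_a)U$ commute exactly, and the learner measures them.
From the outcomes $\xi_a$, it forms the classifier
$\hat P=e^{iK}Pe^{-iK}$ with $K=n^{-1/2}\sum_a\xi_aH_a$.
Since $i[H_a,P]=T_a$,
\begin{align*}
\sqrt n(\hat P-P_\theta)=\sum_a(\xi_a-b_a(u))T_a+O\big((|\xi|^2+|u|^2)/\sqrt n\big).
\end{align*}
The excess risk is the mean of $\Tr\{|\Delta_\theta|(\hat P-P_\theta)^2\}$.
The second moments of $\xi_a-b_a(u)$ are those calculated above, up to the same error,
and the fourth moments of $\xi$ are bounded by Eq.~\ref{eq:tame}.
Thus Eq.~\ref{eq:upper} holds again.

\subsection{Proofs of Theorems \ref{th:trans} and \ref{th:ns}}
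Let $c$ be the claimed coefficient.
Apply Lemma \ref{lem:upper} to a minimizer and let $\epsilon\to0$.
For every $R$, the upper limit of the minimax risk is then at most $c$.
For Theorem \ref{th:ns} we use the inductive learners, which are non-signalling for every $m$.

The lower limit is nondecreasing in $R$.
If it stayed below some $c'<c$ for all $R$,
a diagonal choice would give a subsequence and radii $R_n$ that contradict Lemma \ref{lem:lower}.
This also covers inductive learners, since we can run them on $m=n$ instances without changing their risk.

\subsection{Proof of Corollary \ref{cor:comp}}
Part (i) follows by taking $y=0$.

For (ii), the objective in Eq.~\ref{eq:c0} is strictly convex once the kernel blocks are deleted,
so its minimizer $x$ is unique.
If $G_\rho(x)$ is real, $Z=G_\rho(x)$ is feasible for $\cH$, and the two values agree.
Conversely, let $(x',Z)$ attain $\cH=c(0)$.
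Then $c(0)\le W\cdot G_\rho(x')\le W\cdot Z=c(0)$.
Thus $x'=x$, and $G_\rho(x)=Z$ is real because $W>0$.

For (iii), let $(x,Z)$ attain $c_\infty$.
The functional $b_a(u)-\Tr(x_a\partial_u\rho)$ vanishes whenever $\partial_u\sigma=0$,
so it equals $\Tr(y^0_a\partial_u\sigma)$ for some Hermitian $y_a^0$.
Take $y=y^0/\alpha$.
Add to $Z$ the imaginary part required by Eq.~\ref{eq:C3} and a sufficiently large multiple of $I/\alpha$.
This gives $c(\alpha)\le c_\infty+O(1/\alpha)$.

In the other direction, let $(x,y,Z)$ attain $c(\alpha)$.
Put $\Gamma_{ab}=\Tr(y_ay_b)$ and $|y|^2=\Tr\Gamma$, and let $\mu>0$ be the least eigenvalue of $\sigma$.
Then $G_\sigma(y)\ge\mu\Gamma$ and $\|\im Z\|\le C|y|$.
The real matrix $\re Z+C|y|I-\alpha\mu\Gamma$ dominates $G_\rho(x)$, so it is feasible for $c_\infty$.
Hence, for some positive constants $C_1$ and $C_2$,
\begin{align*}
c_\infty\le c(\alpha)+C_1|y|-C_2\alpha|y|^2\le c(\alpha)+\frac{C_1^2}{4C_2\alpha}.
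\end{align*}

\section{Discussion}
\label{sec:dis}
Section \ref{sec:closed} solves the program when nothing is assumed about the source.
Section \ref{sec:qubit} compares the result with the earlier calculations for qubits.
Section \ref{sec:adapt} removes the dependence of the learner on $\theta^*$.

\subsection{Closed Forms in the Unrestricted Model}
\label{sec:closed}
In the unrestricted model, $\rho=\tau_1\oplus\tau_0$,
and the parameter ranges over the positive definite pairs $(\tau_0,\tau_1)$ of total trace one that satisfy (A2).
Choose an eigenbasis of $\Delta$ with $\Delta|p\rangle=\delta_p|p\rangle$ on the range of $P$
and $\Delta|q\rangle=-\delta_q|q\rangle$ on the range of $Q$.
\begin{lemma}
\label{lem:closed}
In the unrestricted model,
\begin{align*}
c(0)=\sum_{p,q}\frac{\delta_p\sigma_{qq}+\delta_q\sigma_{pp}}{(\delta_p+\delta_q)^2},
\end{align*}
and $c(0)=\cH$ if and only if $P\sigma P+Q\sigma Q=I/k$.
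If $\sigma$ is diagonal in this basis at $\theta^*$, then, with $\beta=\alpha/(1+\alpha)$,
\begin{align*}
c(\alpha)&=\sum_{p,q}\min_{t\in\mathbb R}
\frac{\max\{\sigma_{pp}(1+\beta t^2)-2\delta_pt,\ \sigma_{qq}(1+\beta t^2)+2\delta_qt\}}{\delta_p+\delta_q},\\
\cH&=\sum_{p,q}\frac{\max\{\sigma_{pp},\sigma_{qq}\}}{\delta_p+\delta_q}.
\end{align*}
\end{lemma}
We prove this in the Appendix.
The memory therefore helps at almost every parameter, in every dimension.
The diagonal case is still a quantum problem, because the learner does not know the basis.
There, the memory replaces the maximum of $\sigma_{pp}$ and $\sigma_{qq}$ by a weighted mean.
If $\sigma_{pp}\ne\sigma_{qq}$ for some pair, the minimizing $t$ for that pair is nonzero.
Then $c(\alpha)$ is strictly increasing and stays below $\cH$.
Reuse of the training data thus begins to cost accuracy exactly at the scale $m\asymp n$.

As an example, take $\tau_0=I/(2k)$ and $\tau_1=(|\psi\rangle\langle\psi|+I/k)/4$ for a unit vector $\psi$.
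Then
\begin{align*}
c(0)=\frac{4(k-1)}k,\qquad\cH=\frac{(k-1)(k+3)}k.
\end{align*}
The inductive learner needs asymptotically $(k+3)/4$ times as many examples for the same accuracy.

Theorems \ref{th:trans} and \ref{th:ns} give different answers when $\ln n\ll m\ll n$,
although so few test instances carry a negligible amount of information about $\theta$.
Equation \ref{eq:C3} explains the difference.
An estimate with $\im Z\ne0$ can serve several instances only if each instance
acts back on the rule applied to the others.
This action is free at leading order when $m=o(n)$,
but the non-signalling condition forbids it.

\subsection{Comparison with the Known Qubit Results}
\label{sec:qubit}
Let the labels be equiprobable, and let $\rho=\rho_1\otimes\rho_0$.
Suppose that the Bloch vectors have known lengths $|r_1|\ge|r_0|>0$ and unknown directions.
Here $W=|r_1-r_0|I/4$, so Eq.~\ref{eq:c0} asks for the smallest variance of each $x_a$ separately.
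Let $n_1,n_2$ be orthonormal vectors orthogonal to $r_1-r_0$.
The minimizer $x_a$ is the difference of two spin observables, divided by $\sqrt2|r_1-r_0|$.
On the $i$th template, the spin is taken along the component of $n_a$ orthogonal to $r_i$.
This gives
\begin{align*}
c(0)=\frac{2+\cos^2\varphi_0+\cos^2\varphi_1}{8|r_1-r_0|},
\end{align*}
where $\varphi_i$ is the angle between $r_i$ and $r_1-r_0$.
Its average over uniform directions is $(5|r_1|^2-|r_0|^2)/(12|r_1|^3)$.
This agrees with the coefficient of $1/n$ in Eq.~(55) of \citet{Fanizza},
which was obtained by an unrelated method.

The quantity $\Tr(\rho[x_1,x_2])$ is a nonzero multiple of $|r_1|^2-|r_0|^2$.
By Corollary \ref{cor:comp}, the memory is useless at leading order precisely when the purities are equal.
This accounts for the asymptotic form of the result of \citet{Sentis12}:
the commutators contributed by the two templates cancel.

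\subsection{Learners That Do Not Know the Parameter}
\label{sec:adapt}
A standard pilot estimate gives one learner that is nearly optimal at all parameters at once.
We write $c(\alpha;\theta)$ and $\cH(\theta)$ for the coefficients at $\theta$.
\begin{lemma}
\label{lem:adapt}
Suppose that $\theta\mapsto\rho_\theta$ and its derivative are injective, and that $m/n\to\alpha<\infty$.
For every compact $\Theta_0\subset\Theta$ and every $\epsilon'>0$,
there are transductive learners such that $nD(\theta)\le c(\alpha;\theta)+\epsilon'$
for all $\theta\in\Theta_0$ and all large $n$.
The same holds for inductive learners with $\cH(\theta)$.
\end{lemma}
This lemma is also proved in the Appendix.

\section{Conclusion}
We have determined the leading term of the optimal excess risk in binary quantum classification
with a quantum memory, from one test instance up to a number proportional to the training size.
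In the unrestricted model the memory almost always helps.
Its gain can be shared by $o(n)$ test instances without loss,
provided that the learner may signal between them.
The results concern a fixed dimension and an invertible Helstrom operator,
so they include distinct pure qubits but not pairs of pure states in higher dimensions.
The singular case remains open, as does the non-signalling coefficient for $1<m=O(\ln n)$.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:closed}}
First-order perturbation theory gives $(\partial_uP)_{pq}=(\partial_u\Delta)_{pq}/(\delta_p+\delta_q)$.
Thus $b_a(u)=\Tr(L_a\partial_u\Delta)$,
where $L_a$ is the Hermitian off-diagonal operator with the entries $(T_a)_{pq}/(\delta_p+\delta_q)$.
We may center $x_a$ and $y_a$, and delete the blocks of $x_a$ between the two labels,
since this preserves Eqs.~\ref{eq:C1} and \ref{eq:C3} and does not increase the Gram matrices.
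As $\partial_u\rho$ ranges over all traceless Hermitian pairs and $\Tr(\Delta L_a)=0$,
Eq.~\ref{eq:C1} then forces
\begin{align*}
x_a=(L_a-\alpha y_a)\oplus(-L_a-\alpha y_a).
\end{align*}
The right-hand side of Eq.~\ref{eq:C2} has the entries
\begin{align}
\Tr(\sigma L_aL_b)-\alpha\Tr\{\Delta(L_ay_b+y_aL_b)\}+\alpha(1+\alpha)\Tr(\sigma y_ay_b).\label{eq:full}
\end{align}
For $\alpha=0$, this matrix is real if and only if $\sigma$ is orthogonal to all commutators of off-diagonal operators.
These commutators span the traceless operators that commute with $P$.
With Corollary \ref{cor:comp}, this proves the stated criterion.

For each pair $(p,q)$, put $\delta=\delta_p+\delta_q$ and use the basis elements
\begin{align*}
T_1=\frac{|p\rangle\langle q|+|q\rangle\langle p|}{\sqrt2},\qquad
T_2=\frac{i|q\rangle\langle p|-i|p\rangle\langle q|}{\sqrt2}.
\end{align*}
They satisfy $H_1=-T_2$ and $H_2=T_1$.
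The matrix $W$ is block diagonal over the pairs,
with $W_{11}=W_{22}=\delta/2$ and $W_{12}=i(\delta_p-\delta_q)/2$.
For the corresponding block of $Z$, let $z_\pm=(Z_{11}+Z_{22})/2\pm\im Z_{12}$.
These are its quadratic forms at $(1,\mp i)/\sqrt2$,
and the block contributes $\delta_qz_++\delta_pz_-$ to $W\cdot Z$.
For the matrix in Eq.~\ref{eq:full} with $\alpha=0$,
we have $z_+=\sigma_{pp}/\delta^2$ and $z_-=\sigma_{qq}/\delta^2$. This gives $c(0)$.

Now let $\sigma$ be diagonal.
Put $Y=(y_1-iy_2)/\sqrt2$ and $\kappa=\delta\re Y_{qp}$.
Since $\Tr(\sigma Y^\dagger Y)\ge\sigma_{pp}|Y_{qp}|^2$ and $\Tr(\sigma YY^\dagger)\ge\sigma_{qq}|Y_{qp}|^2$,
Eqs.~\ref{eq:C2} and \ref{eq:full} imply
\begin{align*}
\delta^2z_+&\ge\sigma_{pp}\{1+\alpha(1+\alpha)\kappa^2\}-2\alpha\kappa\delta_p,\\
\delta^2z_-&\ge\sigma_{qq}\{1+\alpha(1+\alpha)\kappa^2\}+2\alpha\kappa\delta_q.
\end{align*}
Equation \ref{eq:C3} reads $z_+-z_-=2\kappa/\delta$, so the contribution of the block is
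\begin{align*}
\delta z_+-2\kappa\delta_p/\delta=\delta z_-+2\kappa\delta_q/\delta.
\end{align*}
With $t=(1+\alpha)\kappa$, this proves that $c(\alpha)$ is at least the stated sum.
Conversely, take $y_a=\kappa L_a$ for each pair, with the optimal $\kappa$ of that pair.
Then the matrix in Eq.~\ref{eq:full} is block diagonal,
and each block has the eigenvectors $(1,\mp i)/\sqrt2$.
Choose $Z$ of the same form, with the smallest $z_\pm$ that satisfy the three conditions above.
This point is feasible and attains the sum.
The same argument with $y=0$, that is, $t=0$, gives $\cH$.

\subsection*{Proof of Lemma \ref{lem:adapt}}
Fix $\theta_0\in\Theta_0$, and carry out the construction of Lemma \ref{lem:upper} at $(\theta_0,\alpha)$
with a minimizer and a small $\epsilon$.
Its analysis uses only Eqs.~\ref{eq:C1} and \ref{eq:iso},
and the limiting risk is the pairing of $W$ with the covariance matrix of the $w_a$.
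We extend the construction continuously to all $(\theta^*,\alpha')$ near $(\theta_0,\alpha)$.

Since the derivative of $\rho$ is injective, a continuous small change of $x$ restores Eq.~\ref{eq:C1}.
Adding $\sum_b\kappa_{ab}p_b$ to $w_a$ changes $\Omega(f_a+w_a,f_b+w_b)$ by $2\epsilon(\kappa_{ab}-\kappa_{ba})$,
so a continuous small choice of $\kappa$ restores Eq.~\ref{eq:iso}.
In Step 2, the spaces $\cV_a$ have constant dimension, and the nonvanishing conditions are open.
We keep the same pattern of steps and project each auxiliary vector $p$ onto the new $\cV_a$.
The transvections then vary continuously.
Consequently, the constants in Eq.~\ref{eq:upper} are uniform on a neighborhood,
and the limiting risk is continuous there.
By lower semicontinuity of $c(\alpha;\cdot)$, we can shrink the neighborhood so that,
for all $\theta^*$ and $\theta$ in it, the limiting risk at $\theta^*$ is at most $c(\alpha;\theta)+\epsilon'/2$.
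Cover $\Theta_0$ by finitely many balls whose doubles are such neighborhoods,
and let $q$ be the largest of their exponents in Eq.~\ref{eq:upper}.

Fix $0<\gamma<1/(2q+2)$.
Apply an informationally complete measurement to $\lceil n^{1-\gamma}\rceil$ training examples,
and choose the $\theta^*\in\Theta_0$ whose state is closest to the linear estimate.
The map $\theta\mapsto\rho_\theta$ has a Lipschitz inverse on $\Theta_0$.
By Hoeffding's inequality, $|\theta^*-\theta|\le n^{-1/2+\gamma}$ except with probability $o(1/n)$,
uniformly in $\theta$.
Run the construction at this $\theta^*$ on the remaining $n'$ examples, with $\alpha'=m/n'$ exactly.
Then $\eta_{n'}=n'^{-1/2}$, and the error in Eq.~\ref{eq:upper} is $O(n^{-1/2+q\gamma})=o(1)$.
Since $n'/n\to1$ and the excess risk is at most one on the exceptional event, the claim follows.
The inductive case is the same with $y=0$.

\end{document}
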